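\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\tO}{\tilde O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\bW}{\mathbf W}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\mtwo}{m_{\mathrm{two}}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Two-stage group testing within $o(k)$ tests of the counting bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In group testing, $k$ infected individuals are to be found among $n$ by means of pooled tests. For $k\sim n^\theta$, Hahn-Klimroth and Loick gave a polynomial-time two-stage algorithm that exceeds the counting bound $\log_2\binom nk$ by at most $\eps k\ln n$ tests. We reduce the excess to $k(\ln n)^{-1/8+o(1)}=o(k)$ for every $\theta\in(0,1)$, still with two stages and in time $n(\ln n)^{O(1)}$. We also determine the sharp two-stage threshold for all $\ln^{20}n\le k=o(n)$, with an efficient algorithm and a converse for arbitrary designs. This threshold agrees with the counting bound to first order if and only if $k\le n/(\ln n)^{1/\ln2-o(1)}$.
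\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
Group testing goes back to Dorfman \cite{Dorfman}. A population of $n$ individuals contains an unknown set $S$ of $k$ infected ones. A test is a subset of the population, and it is positive if it meets $S$. Since $m$ tests have at most $2^m$ outcomes, any procedure finds a uniformly random $S$ with probability at most $2^m/\binom nk$. This gives the \emph{counting bound}
\begin{equation}\label{eq:count}
\log_2\binom nk=k\log_2\frac nk+k\log_2e+o(k)\qquad(1\ll k\ll n).
\end{equation}

For $k\sim n^\theta$ with $\theta>\ln2/(1+\ln2)$, a single stage of parallel tests cannot attain even the first term of \eqref{eq:count} \cite{CGHL}. Two stages can. Scarlett \cite{Scarlett} proved this with an exponential-time decoder. Hahn-Klimroth and Loick \cite{HL} achieved $(1+\eps)k\log_2(n/k)$ tests in polynomial time, and their result also appears as \cite[Theorem 1.3]{CGHL}.

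This leaves two questions. First, the bound allows an excess of $\eps k\ln n$ tests, which is far larger than the second term of \eqref{eq:count}. Must an efficient two-stage algorithm waste even a constant number of tests per infected individual? Second, how large can $k$ be before two stages cease to be optimal? We answer both.

\subsection{Results and notation}
Let $S$ be a uniformly random $k$-subset of the population, with $k$ known. A \emph{two-stage scheme} performs a first family of tests, chooses a second family based on the results, and then outputs an estimate of $S$. It may be randomised. Bounds on the number of tests refer to both stages together and hold on every run. Running times include the construction of the tests, with operations on reals and random draws at unit cost. We write
\[
p=k/n,\qquad L=\ln(1/p),\qquad h(t)=-t\ln t-(1-t)\ln(1-t),
\]
and `w.h.p.' means with probability $1-o(1)$.

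\begin{theorem}\label{thm:main}
Let $0<\theta<1$ and $k\sim n^\theta$. There is a two-stage scheme with running time $n(\ln n)^{O(1)}$ that uses at most
\[
\log_2\binom nk+\frac{k}{(\ln n)^{1/8-o(1)}}
\]
tests and outputs $S$ with probability $1-O(n^{-2})$.
\end{theorem}

So both terms of \eqref{eq:count} are attained. Neither more stages nor unlimited computation can save more than $o(1)$ tests per infected individual.

\begin{theorem}\label{thm:threshold}
Let $\ln^{20}n\le k=o(n)$, fix $\eps>0$, and put
\[
\kappa=\min\{L,\ln\ln n\},\qquad \mtwo=\max\left\{\frac{kL}{\ln2},\ \frac{k\kappa}{\ln^22}\right\}.
\]
\begin{enumerate}
\item[(i)] There is a two-stage scheme with running time $n^{1+o(1)}$ that uses at most $(1+\eps)\mtwo$ tests and outputs $S$ w.h.p.
\item[(ii)] Every two-stage scheme with at most $(1-\eps)\mtwo$ tests outputs $S$ with probability $o(1)$.
\end{enumerate}
\end{theorem}

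For $k=n/(\ln n)^\alpha$ this exhibits two phase transitions:
\[
\frac{\mtwo}{\log_2\binom nk}\longrightarrow
\begin{cases}
1/\ln2&\text{if }0<\alpha\le1,\\
1/(\alpha\ln2)&\text{if }1\le\alpha\le1/\ln2,\\
1&\text{if }\alpha\ge1/\ln2.
\end{cases}
\]

\subsection{Related work}
We refer to \cite{AJS} for a survey. The closest results are those of \cite{CGHL,HL,Scarlett}. Spatial coupling, the technique behind \cite{CGHL,HL}, has since been extended to noisy tests \cite{Noisy} and threshold tests \cite{Threshold}. All these papers concern the leading constant for $k\sim n^\theta$. Additive bounds are classical when the number of stages is unrestricted: Hwang's algorithm \cite{Hwang} has excess at most $k$, and Allemann \cite{Allemann} lowered this to a constant fraction of $k$. These two algorithms never err. We know of no earlier efficient two-stage scheme for $k\sim n^\theta$ with excess $O(k)$.

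For general $k=o(n)$, Damaschke and Muhammad \cite{DM} reach the counting bound to first order with four stages. Bay, Price and Scarlett \cite{BPS} determine the one-stage threshold. M\'ezard and Toninelli \cite{MT} obtain the value $kL/\ln^22$ for two-stage schemes that never err and whose second stage consists of individual tests. Theorem~\ref{thm:threshold} shows that their value remains the threshold without these restrictions exactly when $k\ge n/(\ln n)^{1+o(1)}$.

We use several known ideas. Following an almost correct first stage by a cheap second stage is due to Scarlett \cite{Scarlett}. The coupled design, the weighting of unexplained tests and the use of expansion are adapted from \cite{CGHL}; see \cite{KRU} for spatial coupling in coding theory. Likelihood-ratio thresholds were used for group testing in \cite{SC}. Trading information between users through the order of decoding is a standard device for multiple-access channels \cite{RU}. Our converse rests on the correlation bound for disguised individuals from \cite{Aldridge,MT}, developed further in \cite{BPS,CGHL}. The main new ingredients are the joint decoding of small blocks in an order determined by the data, and a converse that passes through both stages. The proofs rely only on standard probabilistic inequalities.

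\section{Proof of Theorem \ref{thm:main}}

Unless stated otherwise, each individual is from now on infected independently with probability $p$. In this model $\Pr(|S|=k)\ge1/(n+1)$. Hence returning to the original model increases the probability of any event by a factor of at most $n+1$, and
\begin{equation}\label{eq:entropy}
nh(p)\le\ln\binom nk+\ln(n+1).
\end{equation}
The symbol $\tO$ hides powers of $\ln L$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $\exp(-\Omega(\ln^2L))$. All such estimates below are uniform, so we may intersect $L^{O(1)}$ of these events. A set $T$ \emph{reproduces} a family of tests if it meets exactly the positive ones.

The first stage splits the population into \emph{districts} and treats them separately.

\begin{proposition}\label{prop:district}
Let $L\to\infty$. For some $n^*$ with $L^{14}\le n^*p\le L^{15}$, there is a random one-stage design on $n^*$ individuals with at most
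\[
n^*h(p)/\ln2+n^*p\,L^{-1/8+o(1)}
\]
tests, and an algorithm with running time $n^*L^{O(1)}$, whose output has at most $3n^*p$ elements and satisfies the following.
\begin{enumerate}
\item[(i)] It equals the set of infected individuals w.o.p.
\item[(ii)] It contains no healthy individual with probability $1-e^{-\omega(L)}$.
\end{enumerate}
\end{proposition}

Here is the idea. The evidence for a single individual fluctuates by about $\sqrt L$, so we use it only to discard implausible individuals. After that we can afford an exhaustive search in blocks with $L^{1/2-o(1)}$ infected members. The evidence for a block still fluctuates by about $L^{3/4}$. We compensate for this with tests shared by two blocks. Such a test tells more to the block that is decoded second, so blocks with weak evidence are decoded late. The remaining loss is $L^{3/8+o(1)}$ per block, or $L^{-1/8+o(1)}$ per infected individual.

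\subsection*{Stage 1a: the design of a district}
Put $\xi=\exp(\sqrt{\ln L})$. This is $L^{o(1)}$ but exceeds every power of $\ln L$. Define
\begin{align*}
N&=\lceil\sqrt L/(\xi^2p)\rceil,& W&=Np,& w&=\lceil L^2\rceil,& Q&=\lceil L^{10}\rceil,\\
\lambda&=\xi/\sqrt L,& \gamma&=\ln2-\lambda,& b&=\lceil\xi L^{3/4}\rceil,& \nu&=\xi\sqrt b,
\end{align*}
and
\[
M=\left\lceil\frac{Nh(p)+3\nu}{\ln2}\right\rceil-b,\qquad \beta=\frac{e^{-\gamma}M\lambda}{W},\qquad K=w^2QW,\qquad\eta=\xi^{-1/2}.
\]
We will use the following orders of magnitude without comment:
\[
M\sim WL/\ln2,\quad \beta=\Theta(\xi\sqrt L),\quad W=\Theta(\beta/\xi^3),\quad b/W=L^{1/4+o(1)},\quad\nu=L^{3/8+o(1)}.
\]

A district consists of \emph{compartments} $1,\dots,w^2$. Each compartment consists of $Q$ \emph{blocks} of $N$ individuals. In each compartment, an independent uniformly random bijection $\rho$ gives the blocks the \emph{positions} $1,\dots,Q$. Compartment $i$ is \emph{inner} if $w<i\le w^2-w$. A block $u$ is \emph{inner} if its compartment is inner and $b<\rho(u)\le Q-b$.

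The real individuals fill the inner blocks, so
\[
n^*=(w^2-2w)(Q-2b)N=(1-O(L^{-2}))K/p.
\]
All other blocks hold imaginary individuals. The algorithm itself infects these independently with probability $p$, and it treats any test containing an infected imaginary individual as positive. Until the end of Stage 1, $S$ denotes the set of all infected individuals of the district, real or imaginary. Note that $S$ is independent of the positions.

There are three kinds of tests. All the random choices are independent.
\begin{itemize}
\item \emph{Main tests.} Each block $v$ has a family $F_v$ of $M$ tests. Each individual of $v$ joins each of them with probability $1-e^{-\lambda/W}$. Each individual of the $w$ compartments preceding that of $v$ (as far as they exist) joins each of them with probability $q=1-e^{-\gamma/(wQW)}$.
\item \emph{Link tests.} Any two blocks of the same compartment whose positions differ by at most $b$ share one test. Each individual of the two blocks joins it with probability $1-2^{-1/(2W)}$.
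\item \emph{Control tests.} There are $\lceil K/\sqrt L\rceil$ of these, and every individual joins each with probability $1/K$.
\end{itemize}
The number of tests is at most
\begin{equation}\label{eq:tests}
w^2Q(M+b)+\lceil K/\sqrt L\rceil=\frac{Kh(p)}{p\ln2}+O\left(\frac{K\nu}W\right)\le\frac{n^*h(p)}{\ln2}+n^*p\,L^{-1/8+o(1)}.
\end{equation}

Let $S_u$ be the infected set of block $u$, and put $W_u=|S_u|$ and $\lambda_u=\lambda W_u/W$. Let $J$ be the set of integers within $\sqrt W\ln L$ of $W$. Let $\bW$ be a $\Bin(N,p)$ variable conditioned to lie in $J$, and put $\bl=\lambda\bW/W$. Then $\E\bW=W+L^{-\omega(1)}$. By the Chernoff bound, the following holds w.o.p.
\begin{itemize}
\item[(T)] All $W_u$ lie in $J$. In every compartment, their empirical distribution is within total variation distance $L^{-4}$ of the law of $\bW$.
\end{itemize}
In particular, each compartment then has $QW(1+O(L^{-4}))$ infected members.

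The algorithm decodes the inner compartments in increasing order. In Stages 1b--1d we fix an $S$ satisfying (T) and an inner compartment $i$. We define all quantities using the true infected sets of the compartments before $i$, which the algorithm knows as long as it has made no mistake. A main test is \emph{open} if it contains no infected individual from these compartments. Let $\cF$ be the $\sigma$-algebra generated by $S$, the positions, and the tests joined by infected individuals. It determines all test results, and the choices of healthy individuals are independent of it.

\subsection*{Stage 1b: weighting the individuals}
For a block $v$ in one of the compartments $i+1,\dots,i+w$, let $\hat\pi_v$ be the fraction of open tests in $F_v$ that are positive. For $a\in F_v$ let $y_a=1$ if $a$ is not open, $y_a=0$ if $a$ is negative, and $y_a=1/\hat\pi_v$ if $a$ is open and positive. The \emph{weight} $Y_x$ of an individual $x$ in compartment $i$ is the product of $y_a$ over all these tests $a$ that contain $x$. Put
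\[
\mu=\frac MW\,\E\left[h(e^{-\gamma-\bl})-e^{-\gamma}h(e^{-\bl})\right].
\]
Since $e^{-\gamma-\lambda}=1/2$, we have
\begin{equation}\label{eq:half}
M\,\E h(e^{-\gamma-\bl})=M\ln2-\tO(M\lambda^2/W)=M\ln2-\tO(\xi^2).
\end{equation}
Moreover, $(M/W)\ln2=L+O(b/W)$ and $h(e^{-\bl})=\lambda\ln(e/\lambda)+o(\lambda)$. Therefore
\begin{equation}\label{eq:mu}
\mu=L-\beta\ln(e/\lambda)+o(\beta).
\end{equation}

\begin{lemma}\label{lem:weights}
Every healthy $x$ in compartment $i$ satisfies $\E[Y_x\mid\cF]\le1$. For every fixed set $X$ of infected individuals in compartment $i$, w.o.p.
\[
\sum_{x\in X}\ln Y_x=|X|\mu+\tO\left(\sqrt{|X|L}+|X|/W\right).
\]
\end{lemma}

\begin{proof}
We have $\sum_{a\in F_v}y_a\le M$ for each $v$. So a healthy $x$ satisfies
\[
\E[Y_x\mid\cF]=\prod_a(1+q(y_a-1))\le\exp\Big(q\sum_a(y_a-1)\Big)\le1.
\]

Now let $x$ be infected, and let $v$ lie in compartment $i+d$ with $1\le d\le w$. The tests of $F_v$ are independent. Each is open with probability $e^{-\gamma+\gamma d/w}+O(L^{-4})$, and an open one is positive with probability
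\[
\pi_v=1-e^{-\gamma d/w-\lambda_v}+O(L^{-4})=\Omega(\lambda+d/w).
\]
Condition on a given test of $F_v$ being open and containing $x$, and on the number $U$ of open tests in $F_v$. Then $\hat\pi_v$ is distributed as $(1+\Bin(U-1,\pi_v))/U$, which has mean $\pi_v+O(1/U)$ and variance $O(\pi_v/U)$. It is always at least $1/M$. Outside an event of probability $e^{-\Omega(M\lambda)}$ we have $U\ge M/3$ and $\hat\pi_v\ge\pi_v/2$. By Taylor's formula, the expectation of $\ln\hat\pi_v$, given that this test is open and contains $x$, is $\ln\pi_v+O(1/(M\pi_v))$.

Define
\begin{equation}\label{eq:Phi}
\Phi(t)=e^th(e^{-t})=t-(e^t-1)\ln(1-e^{-t}).
\end{equation}
Its derivative $\Phi'(t)=-e^t\ln(1-e^{-t})=\sum_{j\ge1}e^{-(j-1)t}/j$ is decreasing. We sum over all tests and use (T) to replace $\lambda_v$ by $\bl$. The terms $O(1/(M\pi_v))$ contribute $O(W^{-1}\sum_{d\le w}1/d)$, and we obtain
\[
\E\ln Y_x=\frac MW\,\E\left[\frac\gamma w\sum_{d=1}^we^{-\gamma-\bl}\,\Phi'(\gamma d/w+\bl)\right]+\tO(1/W).
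\]
The Riemann sum is within $\tO(1/w)$ of
\[
e^{-\gamma-\bl}\big(\Phi(\gamma+\bl)-\Phi(\bl)\big)=h(e^{-\gamma-\bl})-e^{-\gamma}h(e^{-\bl}).
\]
Hence $\E\ln Y_x=\mu+\tO(1/W)$.

Finally, $\sum_{x\in X}\ln Y_x$ is a sum of $wQ$ independent nonnegative terms, one for each $v$. Each term is at most $\ln M$ times a variable $B\sim\Bin(M|X|,q)$. Here $\E B=O(M/w)=o(1)$, so $\E B^j\le j!\,\E[e^B-1]=O(j!\,M|X|q)$ for all $j\ge1$. Since $wQMq=O(L)$, Bernstein's inequality bounds the deviation from the mean by $\tO(\sqrt{|X|L})$ w.o.p.
\end{proof}

\subsection*{Stage 1c: a list for every block}
Let $u$ be a block of compartment $i$. Let $m_0$ and $m_1$ be the numbers of negative and positive open tests in $F_u$, and put $\psi(j)=1-e^{-j\lambda/W}$. A fresh set of $j$ individuals of $u$ would reproduce these tests with probability
\[
P_j=e^{-j\lambda m_0/W}\psi(j)^{m_1}.
\]
Define the \emph{cost} $c(T)$ of a subset $T$ of $u$ with $|T|=j\in J$ by
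\[
e^{-c(T)}=\frac{p^j(1-p)^{N-j}}{P_j}\prod_{x\in T}Y_x,
\]
and write $c_u=c(S_u)$. The symbol $\avg$ denotes the average over the $Q$ blocks of compartment $i$.

\begin{lemma}\label{lem:cost}
W.o.p.\ $\max_u|c_u-b\ln2|=o(b)$ and $\avg_uc_u=b\ln2-3\nu+o(\nu)$.
\end{lemma}

\begin{proof}
The variable $-\ln P_{W_u}$ is a sum of $M$ independent terms of size $\tO(1)$, and its mean is $Me^{-\gamma}h(e^{-\lambda_u})+o(1)$. These variables are independent for different $u$. Put
\[
f(j)=Nh(p)+(j-W)\ln\frac{1-p}p-j\mu-Me^{-\gamma}h(e^{-j\lambda/W}).
\]
Apply Hoeffding's inequality and Lemma~\ref{lem:weights} to each block and to the whole compartment. Together with (T), they give w.o.p.
\[
c_u=f(W_u)+\tO(\sqrt{WL})\ \text{ for all }u,\qquad\avg_uc_u=\E f(\bW)+\tO(1).
\]
By \eqref{eq:half} and the definitions of $\mu$ and $M$,
\[
\E f(\bW)=Nh(p)-M\,\E h(e^{-\gamma-\bl})+o(1)=b\ln2-3\nu+\tO(\xi^2).
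\]
By \eqref{eq:mu}, $f'=\tO(\beta)$ on the interval spanned by $J$. So $f$ varies on $J$ by $\tO(\beta\sqrt W)=\tO(L^{3/4})$. This, $\sqrt{WL}$ and $\nu$ are all $o(b)$.
\end{proof}

Call $x$ a \emph{candidate} if $\ln Y_x\ge\mu-\eta\beta$. The \emph{list} $\cL_u$ consists of all sets $T$ of candidates in $u$ such that
\begin{itemize}
\item $|T|\in J$ and $T$ reproduces the open tests of $F_u$, and
\item each $x\in T$ is the only member of $T$ in at least $(1-\eta)\beta$ open tests of $F_u$.
\end{itemize}
The algorithm gives up if some block has more than $e^{\beta\ln L}$ candidates. Otherwise it finds $\cL_u$ by examining at most $e^{2W\beta\ln L}=e^{o(L)}\le N$ sets.

Let $\mathcal E\in\cF$ be the event that the following hold for every block $u$ of compartment $i$ and every $x\in S_u$.
\begin{enumerate}
\item[(E1)] $|\ln Y_x-\mu|\le\eta\beta$ and $|\lambda m_0/W-\beta|\le\eta\beta$.
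\item[(E2)] The individual $x$ lies in at most $(1+\eta)\beta$ open tests of $F_u$, and it is the only infected member of at least $(1-\eta)\beta$ of them.
\item[(E3)] The individual $x$ lies in at most $b/W$ link tests.
\end{enumerate}
The means of $\lambda m_0/W$ and of both counts in (E2) are $(1+O(\lambda))\beta$. The count in (E3) has mean at most $b\ln2/W$. By the Chernoff bound and Lemma~\ref{lem:weights}, $\mathcal E$ holds w.o.p. Note that $\eta\ln(1/\lambda)=o(1)$.

\begin{lemma}\label{lem:list}
W.o.p.\ every block $u$ has at most $e^{\beta\ln L}$ candidates, $S_u\in\cL_u$, and every other $T\in\cL_u$ satisfies $|S_u\setminus T|>W/4$.
\end{lemma}

\begin{proof}
Condition on $\cF$ and assume $\mathcal E$. Then $S_u\in\cL_u$. By Markov's inequality and \eqref{eq:mu}, a healthy individual is a candidate with probability at most
\begin{equation}\label{eq:cand}
\exp\big(-L+\beta\ln(e/\lambda)+o(\beta)\big).
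\end{equation}
As $N=e^{L+o(\beta)}$ and $\ln(e/\lambda)\sim\frac12\ln L$, Markov's inequality gives the first claim.

Suppose that $T\in\cL_u$ and that $D=S_u\setminus T$ has at most $W/4$ elements. A healthy $x\in T$ avoids the $m_0$ negative tests. It is also the only member of $T$ in at least $t=\lceil(1-\eta)\beta\rceil$ open tests of $F_u$. These tests are positive, so each of them meets $D$. By (E2), at most $(1+\eta)\beta W/4$ open tests of $F_u$ meet $D$. For fixed $D$ and $x$, the probability that $x$ avoids the negative tests and joins $t$ of these tests is at most
\[
e^{-\lambda m_0/W}\left(\frac{e(1+\eta)\beta W}{4t}\cdot\frac\lambda W\right)^t=\exp\big(-\beta+\beta\ln(e\lambda/4)+o(\beta)\big).
\]
This event is independent of $Y_x$. Multiply by \eqref{eq:cand} and sum over the at most $N2^{2W}=e^{L+o(\beta)}$ choices of $x$ and $D$. The result is $\exp(-\beta\ln(4/e)+o(\beta))$. So w.o.p.\ every such $T$ is contained in $S_u$. Since $T$ reproduces the open tests, (E2) then forces $T=S_u$.
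\end{proof}

\subsection*{Stage 1d: choosing from the lists}
Put $z=2^{-1/2}$, $z(j)=2^{-j/(2W)}$ and $z_u=z(W_u)$. Thus $S_u$ avoids a given link test of $u$ with probability $z_u=z+\tO(W^{-1/2})$.

Let $u$ be an inner block, and let $\cD$ be a set of other blocks whose infected sets are known. Consider the link test $a$ between $u$ and $v$. If $v\in\cD$, let $\sigma'$ be the indicator that $a$ meets $S_v$. Otherwise let $\sigma'$ be a random bit that is $0$ with probability $z$. For $\sigma\in\{0,1\}$, let $g_a(\sigma)$ be the probability that $\max\{\sigma,\sigma'\}$ equals the observed result of $a$. For $T\in\cL_u$ define
\[
R_\cD(T)=\prod_a\frac{g_a(\mathbf 1\{a\cap T\ne\emptyset\})}{z(|T|)\,g_a(0)+(1-z(|T|))\,g_a(1)},
\]
where $a$ ranges over the $2b$ link tests of $u$. Further, let
\[
\phi(s,t)=s\,h(t)+t\,h(s)-\ln2,\qquad G(t)=b\big(\ln2+z\,h(t)-t\,h(z)\big).
\]
We have $\phi(z,z)>0.16$. The \emph{time} of a set $T$ in block $u$ is $\rho(u)+s(T)$, where
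\[
s(T)=\frac{c(T)+2\nu-G(z(|T|))}{\phi(z(|T|),z)}.
\]
Write $s_u=s(S_u)$. By Lemma~\ref{lem:cost}, w.o.p.\ $\max_u|s_u|=o(b)$.

The algorithm collects the sets in the lists of the inner blocks of compartment $i$, together with the known sets $S_v$ of its other blocks. It goes through them in order of increasing time, breaking ties by the label of the block and then arbitrarily. It maintains the set $\cD$ of \emph{settled} blocks, which is initially empty.
\begin{itemize}
\item On reaching the set $S_v$ of a block that is not inner, it settles $v$.
\item On reaching $T\in\cL_u$ for an unsettled inner block $u$, it checks whether
\begin{equation}\label{eq:accept}
\ln R_\cD(T)\ge c(T)+\nu.
\end{equation}
If so, it settles $u$ and takes $T$ as its infected set.
\end{itemize}
It gives up if a required quantity is undefined or if some block remains unsettled.

The \emph{true order} of the blocks is the order in which the sets $S_u$ are reached. It is $\cF$-measurable.

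\begin{lemma}\label{lem:false}
W.o.p.\ \eqref{eq:accept} fails for every inner block $u$, every $T\in\cL_u\setminus\{S_u\}$ and every initial segment $\cD\not\ni u$ of the true order.
\end{lemma}

\begin{proof}
Condition on $\cF$, assume $\mathcal E$, and fix $u$ and $\cD$. By Lemma~\ref{lem:list}, it suffices to consider sets $T=A\cup B$ with $A\subseteq S_u$, $|S_u\setminus A|>W/4$, $B$ healthy and $j=|T|\in J$. Write $d=|A|$, and let $I_T$ be the indicator that $T$ reproduces the open tests of $F_u$. The weights of the members of $B$, the indicator $I_T$ and the ratio $R_\cD(T)$ are independent. We bound their contributions in turn.

By Lemma~\ref{lem:weights}, (E1) and \eqref{eq:mu},
\[
p^d\,\E\prod_{x\in T}Y_x\le\exp\big(d(-\beta\ln(e/\lambda)+o(\beta))\big).
\]

Let $m_A$ be the number of positive open tests of $F_u$ that avoid $A$. By (E2), we have $m_1-m_A\le(1+\eta)\beta d$ and $m_A\ge(1-\eta)\beta W/4$. Also $\psi(j)\sim\lambda$ and $1-\psi(j-d)/\psi(j)=(1+o(1))d/W$. Hence
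\[
\frac{\E I_T}{P_j}=e^{d\lambda m_0/W}\,\psi(j)^{-(m_1-m_A)}\left(\frac{\psi(j-d)}{\psi(j)}\right)^{m_A}
\le\exp\big(d(\beta\ln(e/\lambda)-\beta/4+o(\beta))\big).
\]

A link test that meets $A$ contributes a factor of at most $1/(1-z(j))\le4$ to $R_\cD(T)$. By (E3), there are at most $db/W$ such tests. Every other link test contributes an independent factor with expectation at most $z(j-d)/z(j)=2^{d/(2W)}$. Therefore $\E R_\cD(T)\le8^{db/W}=e^{d\cdot o(\beta)}$.

The remaining factor of $e^{-c(T)}$ is $p^{|B|}(1-p)^{N-d-|B|}$, and its sum over $B$ is at most one. Altogether,
\[
\E\sum_TI_T\,e^{-c(T)}R_\cD(T)\le\sum_{A\subseteq S_u}e^{-\beta|A|/5}\le(1+e^{-\beta/5})^{2W}\le2.
\]
By Markov's inequality, some summand reaches $e^\nu$ with probability at most $2e^{-\nu}$. A union bound over $u$ and $\cD$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:true}
W.o.p.\ \eqref{eq:accept} holds for $T=S_u$, for every inner block $u$, when $\cD$ is the set of blocks preceding $u$ in the true order.
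\end{lemma}

\begin{proof}
Condition on the main tests, assuming the conclusion of Lemma~\ref{lem:cost}. This fixes all $c_v$ and $s_v$, while the positions and the link tests remain random. Fix $u$ and condition on $\rho(u)$, with $b<\rho(u)\le Q-b$.

Given all positions, $\ln R_\cD(S_u)$ is a sum of $2b$ independent bounded terms, one for each block $v$ linked to $u$. If $v\in\cD$, the term has mean $z_vh(z_u)$. If $v\notin\cD$, the logarithm of the numerator has mean
\[
z_u\big(z_v\ln z+(1-z_v)\ln(1-z)\big)=-z_uh(z_v)-\tO(1/W).
\]
The denominator is a probability distribution on the two possible results. So minus its logarithm has mean at least the entropy of the result, which is $h(z_uz_v)=\ln2-\tO(1/W)$. By Hoeffding's inequality, w.o.p.
\[
\ln R_\cD(S_u)\ge Z-\tO(\sqrt b),\qquad Z=\sum_{v\text{ linked to }u}\big(\ln2-z_uh(z_v)+\phi(z_u,z_v)\mathbf 1\{v\in\cD\}\big).
\]

Now expose the occupants of the $2b$ positions around $\rho(u)$ one at a time. A transposition changes at most two summands of $Z$, so the resulting martingale has increments $O(1)$. By Azuma's inequality, $Z\ge\E Z-\tO(\sqrt b)$ w.o.p.

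Each of these positions is occupied by a uniformly random block $v\ne u$. Since $|s_u-s_v|=o(b)$, the number of these positions from which $v$ would precede $u$ is $b+s_u-s_v+O(1)$. Consequently,
\[
\E Z=\avg_v\Big[b\big(\ln2+z_vh(z_u)-z_uh(z_v)\big)+\phi(z_u,z_v)(s_u-s_v)\Big]+O(1).
\]
By (T) and Taylor's formula, $\avg_vH(z_v)=H(z)+\tO(1/W)$ for every fixed smooth function $H$. Hence
\[
\E Z=G(z_u)+\phi(z_u,z)s_u-\avg_v\phi(z_u,z_v)s_v+\tO(b/W).
\]
The first two terms add up to $c_u+2\nu$, by the definition of $s_u$.

To bound the third term, observe that $\phi(s,t)\phi(z,z)-\phi(s,z)\phi(t,z)$ vanishes when $s=z$ or $t=z$, because $\phi$ is symmetric. It is therefore $O(|s-z|\,|t-z|)$, and so
\[
\avg_v\phi(z_u,z_v)s_v=\frac{\phi(z_u,z)}{\phi(z,z)}\avg_v\big(c_v+2\nu-G(z_v)\big)+\tO(b/W).
\]
We have $\avg_vG(z_v)=b\ln2+\tO(b/W)$. By Lemma~\ref{lem:cost}, the average on the right is thus $-\nu+o(\nu)<0$. Since $\tO(\sqrt b+b/W)=o(\nu)$, we conclude that $\ln R_\cD(S_u)\ge c_u+2\nu-o(\nu)$ w.o.p.
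\end{proof}

\subsection*{Stage 1e: verification}
A healthy individual wrongly declared infected could not be detected cheaply in the second stage, so the algorithm checks its answer. Let $T$ be the union of the decoded sets and the infected imaginary individuals. We say that $T$ \emph{passes} if
\begin{itemize}
\item $|T|\le2K$ and $T$ reproduces all main and control tests, and
\item each real member of $T$ is the only member of $T$ in at least $L/10$ main tests.
\end{itemize}
If $T$ passes, the algorithm outputs its real members. If $T$ fails or the algorithm has given up, the output is empty. In the next lemma we no longer assume (T).

\begin{lemma}\label{lem:verify}
The set $S$ passes w.o.p. The probability that $T$ passes although $T\not\subseteq S$ is $e^{-\omega(L)}$.
\end{lemma}

\begin{proof}
With probability $1-e^{-\omega(L)}$, every compartment has at most $2QW$ infected members. Fix such an $S$, and note that $|S|\le2K$. Put $t_0=\ln^{1/4}L$. We show that each of the following holds with probability $1-e^{-\omega(L)}$.
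\begin{enumerate}
\item[(a)] For every set $D$ of at least $t_0$ real infected individuals, at least $|D|L/10$ main tests have exactly one infected member and this member lies in $D$.
\item[(b)] For every nonempty set $X$ of at most $L^2$ individuals, fewer than $|X|L/\sqrt{\ln L}$ main tests contain two or more members of $X$.
\item[(c)] If $T$ passes, then $|S\triangle T|\le L^2$.
\end{enumerate}

For (a), let $x$ be real and infected, and let $v$ lie in one of the next $w$ compartments. Then $x$ is the only infected member of a given test of $F_v$ with probability at least $qe^{-2\gamma-\lambda_v}$. By Jensen's inequality, the expected number of such tests is at least $wQMqe^{-2\gamma-2\lambda}\ge L/5$. The tests are independent, so by the Chernoff bound a fixed $D$ violates the inequality in (a) with probability at most $e^{-|D|L/40}$. There are at most $(2K)^d$ sets of size $d$, and (a) follows. The case $|D|=1$ shows that $S$ passes w.o.p.

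For (b), the count is a sum of independent indicators with mean at most
\[
|X|M\lambda/W+|X|^2wQMq^2\le3\beta|X|.
\]
It reaches $t=|X|L/\sqrt{\ln L}$ with probability at most $(3e\beta|X|/t)^t=\exp(-\Omega(|X|L\sqrt{\ln L}))$. There are at most $e^{2Ld}$ sets of size $d$, and (b) follows.

For (c), note that $T$ is computed without the control tests. If $|T|\le2K$ and $|S\triangle T|>L^2$, each control test meets exactly one of $S$ and $T$ with probability $\Omega(L^2/K)$. So $T$ reproduces all of them with probability $\exp(-\Omega(L^{3/2}))$.

Now assume (a)--(c), and suppose that $T$ passes with $T\setminus S\ne\emptyset$. The set $X=S\triangle T$ consists of real individuals. A test whose only member from $T$ lies in $T\setminus S$ is positive, so it also meets $S\setminus T$. Hence at least $|T\setminus S|L/10$ main tests contain two members of $X$. Similarly, a test whose only infected member lies in $S\setminus T$ also meets $T\setminus S$. So if $|S\setminus T|\ge t_0$, then by (a) at least $|S\setminus T|L/10$ main tests contain two members of $X$. In either case there are at least $|X|L/(20t_0)$ such tests. For large $L$ this contradicts (b) and (c).
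\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:district}]
The number of tests is bounded by \eqref{eq:tests}. W.o.p.\ (T) holds, and the conclusions of Lemmas~\ref{lem:list}--\ref{lem:true} hold in every inner compartment. On this event, induction over the compartments and over time shows that each block $u$ is settled exactly when $S_u$ is reached, and with the set $S_u$. So $T=S$, and Lemma~\ref{lem:verify} gives (i) and (ii). The output has at most $2K\le3n^*p$ elements. There are $L^{O(1)}$ tests and blocks, and at most $N$ sets are examined per block, so the running time is $n^*L^{O(1)}$.
\end{proof}

\subsection*{Stage 2: the remaining infected individuals}
We return to the whole population. Split it into $r=\lceil n/n^*\rceil$ districts of size $n^*$, filling up the last one with imaginary individuals. Run an independent copy of a one-stage scheme on each district, and let $T^*$ be the set of real individuals in the union of the outputs. The next lemma applies to any such scheme and any $n^*$.

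\begin{lemma}\label{lem:second}
Suppose that the output of each district is wrong with probability at most $\delta/4$, where $0<\delta<1$, $\delta r\ge\ln^2n$ and $\ln(e/\delta)\le n^*p$. Then one more stage of $O(\delta k\ln n)$ tests finds $S\setminus T^*$ with probability $1-O(n^{-3})$, in time $O(n\ln n)$.
\end{lemma}

\begin{proof}
Let $d=\lceil\delta r\rceil$. By the Chernoff bound, at most $d$ districts are wrong with probability $1-n^{-\omega(1)}$. The probability that some $d$ districts together contain at least $8dn^*p$ infected individuals is at most $(e/\delta)^d2^{-8dn^*p}=n^{-\omega(1)}$. So we may assume that $|S\setminus T^*|\le k'=\lceil10\delta k\rceil$.

We apply the standard {\tt COMP} procedure \cite{AJS} to the individuals outside $T^*$. Use $\lceil4\log_2n\rceil$ parallel rounds of $2k'$ tests. In each round, every such individual joins one uniformly random test. Output the individuals that are in no negative test. In each round a healthy individual joins a positive test with probability at most $1/2$. So the error probability is at most $n\cdot n^{-4}$.
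\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Here $L=\Theta(\ln n)$. The first stage applies Proposition~\ref{prop:district} to every district. By \eqref{eq:entropy}, it uses at most $\log_2\binom nk+kL^{-1/8+o(1)}$ tests. By part (ii) of the proposition, $T^*\subseteq S$ with probability $1-n^{-\omega(1)}$. By part (i), Lemma~\ref{lem:second} applies with $\delta=\ln^{-2}n$. So the second stage finds $S\setminus T^*$ with $O(k/\ln n)$ tests. The total running time is $n(\ln n)^{O(1)}$. The error probability is $O(n^{-3})$, and hence $O(n^{-2})$ given $|S|=k$.
\end{proof}

\section{Proof of Theorem \ref{thm:threshold}}

We may assume that $\eps\le1/4$. By passing to subsequences, we may also assume that each case distinction below has the same outcome for all $n$.

\subsection*{The upper bound}
When $L$ is small we can decode a district by exhaustive search, but we need the optimal error exponent. The following first-moment argument is in the spirit of \cite{CGHL0}. It uses $N$, $K$ and $M$ with new meanings.

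\begin{lemma}\label{lem:small}
Let $L\to\infty$, and let $\Delta$ be an integer with $(1+\eps)L\le\Delta\le1.9L$. Take $N=\lceil\Delta^2/p\rceil$ individuals, and put $K=Np$ and $M=\lceil K/\ln2\rceil$. In each of $\Delta$ parallel rounds, let every individual join one of $M$ tests uniformly at random. With probability at least $1-2^{-(1-o(1))\Delta}$, the infected set $S$ has at most $2K$ elements and is the unique smallest set that reproduces the tests.
\end{lemma}

\begin{proof}
Fix $\alpha\in(0,1/2)$. Outside an event of probability $e^{-\omega(\Delta)}$ we have $|S|=(1+o(1))K$, and we condition on such an $S$. In each round, an infected individual is the only infected member of its test with probability $1/2+o(1)$. So, except with probability
\begin{equation}\label{eq:alpha}
2K\,e^{h(\alpha)\Delta}(1/2+o(1))^{(1-\alpha)\Delta},
\end{equation}
this happens in at least $\alpha\Delta$ rounds for every infected individual.

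For $D\subseteq S$ write $d=|D|$ and $t=d/M\le\ln2+o(1)$. Let $m_D$ be the number of positive tests whose infected members all lie in $D$. By the previous paragraph, $m_D\ge\alpha\Delta d$. McDiarmid's inequality shows that $m_D$ deviates from its mean by more than $\Delta^{3/4}M$ with probability $\exp(-\Omega(\sqrt\Delta K))$. So, except with probability $e^{-\omega(\Delta)}$, simultaneously for all $D$,
\[
m_D=\Delta M\big((e^t-1)/2+o(1)\big).
\]
In particular, there are $m_0=(1/2+o(1))\Delta M$ negative tests. Condition on choices of the infected individuals with these properties.

Any other reproducing set of size at most $|S|$ has the form $(S\setminus D)\cup B$, where $B$ is healthy and $1\le j=|B|\le d$. The set $B$ must avoid the negative tests and meet each of the $m_D$ tests above.

Suppose that $t\le e^{-3/\alpha}$. Then $B$ meets these tests with probability at most $(j/M)^{m_D}\le e^{-3\Delta d}$. For a given $d$ there are at most $(2KN)^d\le e^{\Delta d}$ pairs $(D,B)$. So this range contributes $O(e^{-2\Delta})$.

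Suppose that $t>e^{-3/\alpha}$. In each round replace the $j$ members of $B$ by a Poisson number with mean $j$, which equals $j$ with probability at least $1/(e\sqrt j)$. This shows that the expected number of suitable sets $B$ of size $j$ is at most
\[
N^j(e\sqrt j)^\Delta e^{-jm_0/M}(1-e^{-j/M})^{m_D}.
\]
The bound increases with $j$, because $\ln N>L>m_0/M$. At $j=d$ it equals
\[
\exp\big(dL-\Delta M\Phi(t)/2+o(\Delta M)\big),
\]
with $\Phi$ from \eqref{eq:Phi}. As $\Phi$ is concave with $\Phi(0)=0$ and $\Phi(\ln2)=2\ln2$, we have $\Phi(t)\ge2t-o(1)$. So the bound is at most $\exp(d(L-\Delta)+o(\Delta M))=\exp(-\Omega(\Delta M))$. This remains true after summing over $j$ and the at most $2^{2K}$ sets $D$.

The failure probability is therefore at most \eqref{eq:alpha} plus $O(e^{-2\Delta})$. Since $\alpha$ can be arbitrarily small, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(i)]
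It suffices to use $(1+\eps+o(1))\mtwo$ tests.

\emph{Case 1: $L\le\ln\ln n$.} We use the scheme of \cite{MT} and work directly with $|S|=k$. Take $\Delta=\lceil(1+\eps)L/\ln2\rceil$ parallel rounds, in each of which every individual joins one of $\lceil k/\ln2\rceil$ tests at random. A healthy individual is in no negative test with probability $(1/2+o(1))^\Delta=o(p)$. So w.h.p.\ at most $2k$ individuals are in no negative test. The second stage tests them one by one, and gives up if there are more.

\emph{Case 2: $\ln\ln n<L<\ln^{1/4}n$.} Use the districts of Lemma~\ref{lem:small} with
\[
\Delta=\big\lceil(1+\eps)\max\{L,\ \ln\ln n/\ln2\}\big\rceil\le1.9L.
\]
This takes $(1+\eps+o(1))\mtwo$ tests. In each district output a smallest reproducing set of size at most $2K$, or the empty set if there is none. The search takes time $e^{O(L^3)}=n^{o(1)}$ per district, and it errs with probability $o(1/\ln n)$.

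\emph{Case 3: $L\ge\ln^{1/4}n$.} Use the districts of Proposition~\ref{prop:district}. This takes $(1+o(1))kL/\ln2$ tests, and again each district errs with probability $o(1/\ln n)$.

In Cases 2 and 3 we have $|T^*|=O(k)$. Since $k\ge\ln^{20}n$, Lemma~\ref{lem:second} applies with $\delta=1/\ln n$. The second stage tests the members of $T^*$ one by one and, in parallel, finds $S\setminus T^*$. This takes $O(k)=o(\mtwo)$ tests. The error probability is $O(n^{-2})$ given $|S|=k$.
\end{proof}

\subsection*{The lower bound}
Given a family of tests and a set $Y$, call an individual $x\notin Y$ \emph{disguised by $Y$} if every test containing $x$ meets $Y$. If $Y$ is infected, the status of such individuals has no effect on the results.

\begin{lemma}\label{lem:disguised}
Let $\ln^{-3}N\le q=o(1)$. Consider any $m$ tests on $N$ individuals, where $m=o(N)$ and $m=o(qN\ln N)$. Let $Y$ contain each individual independently with probability $q$. With probability $1-N^{-\omega(1)}$, the number of individuals disguised by $Y$ is at least
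\[
\frac N2\exp\left(-(1+o(1))\frac{m\ln^22}{qN}\right)=N^{1-o(1)}.
\]
\end{lemma}

\begin{proof}
Put $\Gamma=\ln^5N$. With probability $1-N^{-\omega(1)}$, every test with more than $\Gamma$ members meets $Y$, and we discard these tests. At most $m$ individuals lie in more than $\Gamma$ of the remaining tests. Remove these individuals from all tests. Let $V'$ be the set of the other individuals that do not now form a test on their own, so that $|V'|\ge N-2m$. It suffices to count the set $U$ of members of $V'$ that are disguised by $Y$ in the reduced family.

By the Harris inequality, each $x\in V'$ satisfies
\[
\Pr(x\in U)\ge(1-q)\prod_{a\ni x}\big(1-(1-q)^{|a|-1}\big).
\]
Let $|a|\ge2$ and $t=(1-q)^{|a|-1}$. Then $|a|-1\le-(\ln t)/q$ and $1-t\ge q$, so
\[
-|a|\ln(1-t)\le\frac{\ln t\,\ln(1-t)}q+\ln\frac1q\le(1+o(1))\frac{\ln^22}q.
\]
Summing over the tests and applying Jensen's inequality gives
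\[
\E|U|\ge(1-o(1))N\exp\left(-(1+o(1))\frac{m\ln^22}{qN}\right)=N^{1-o(1)}.
\]
Changing whether one individual lies in $Y$ changes $|U|$ by at most $\Gamma^2+1$. McDiarmid's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(ii)]
If $L\ge\kappa/\ln2$, the claim follows from the counting bound, since $\binom nk\ge e^{kL}$. Otherwise $p\ge\ln^{-2}n$, and the scheme uses at most $m=(1-\eps)k\kappa/\ln^22$ tests. We condition on its internal randomness. It suffices to bound its success probability by $n^{-\omega(1)}$ when the individuals are infected independently.

Put $q=\eps p/8$, and define $q_1\ge(1-\eps/4)p$ by $1-p=(1-q_1)(1-q)^2$. Then we can write $S=Y_1\cup Y_2\cup Y_3$, where $Y_1,Y_2,Y_3$ are independent random sets with densities $q_1,q,q$.

Let $U_1$ be the set of individuals disguised by $Y_1$ in the first stage. Since $\kappa\to\infty$, Lemma~\ref{lem:disguised} shows that with probability $1-n^{-\omega(1)}$,
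\[
|U_1|\ge ne^{-(1-\eps/2)\kappa}=n^{1-o(1)}.
\]
Condition on such a $Y_1$ and on $(Y_2\cup Y_3)\setminus U_1$. This determines the results of the first stage, and hence the tests of the second. It leaves the distributions of $Y_2\cap U_1$ and $Y_3\cap U_1$ unchanged.

Restrict the tests of the second stage to $U_1$, and let $U_2\subseteq U_1$ be the set of individuals disguised by $Y_2\cap U_1$ in this family. Since $\kappa\le L$ and $\kappa\le\ln\ln n$,
\[
\frac m{|U_1|}=O\big(\kappa e^{-\eps\kappa/2}\big)=o(1),\qquad\frac m{q|U_1|}=O\big(\kappa e^{(1-\eps/2)\kappa}\big)=o(\ln n).
\]
So Lemma~\ref{lem:disguised} applies again, and $|U_2|=n^{1-o(1)}$ with probability $1-n^{-\omega(1)}$.

Finally, condition also on $Y_2$ and on $Y_3\setminus U_2$. Now the results of both stages are determined, and so is the output. But $S\cap U_2=Y_3\cap U_2$ is still a random subset of $U_2$ with density $q<1/2$. The output is therefore correct with probability at most $(1-q)^{|U_2|}=n^{-\omega(1)}$.
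\end{proof}

\section{Concluding remarks}
For $k\sim n^\theta$, Theorem~\ref{thm:main} identifies the optimal number of tests up to $o(k)$, and shows that two stages and near-linear time suffice to attain it. The result is asymptotic, and the construction is not intended for practical population sizes. The exponent $1/8$ comes from the size of the blocks that we can search exhaustively, and we do not claim that it is optimal. It remains open whether a polynomial-time two-stage scheme can achieve an excess of $k^{1-\Omega(1)}$ for every $\theta$.

Theorem~\ref{thm:threshold} locates the end of the range in which two stages are optimal to first order. The second term of the two-stage threshold remains open for $k=n^{1-o(1)}$. In that range Proposition~\ref{prop:district}(ii) no longer excludes false positives in all districts at once.

\end{document}
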